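\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\act}{\text{act}}
\newcommand{\iact}{\text{iact}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Response Times under Replication in Parallel Systems:\\ One Arrival at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poloczek and Ciucu used martingales to derive exponential bounds on
response times in parallel systems with round-robin replication and
purging. They treated four scenarios: renewal or two-state Markovian
arrivals, with independent or correlated replicas. We handle all four
by one induction, whose step is a single displayed calculation. It
needs no martingale, stopping time, or matrix power.

For renewal arrivals we obtain their bounds exactly as stated. For
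stationary Markovian arrivals the stated bounds are false in general,
as we show by an example with constant service times. We prove them
with the same decay rate and an explicit extra factor. This factor is
at most $1/(1-p^2)$, where $p<1$ is the probability of leaving the
active state. It can be removed for the exponential service models and
parameters used in their numerical evaluation.
\end{abstract}

\section{Introduction}
The responsiveness of an online service is determined largely by its
slowest requests. A common remedy is to run several copies of a request
on different servers and keep the first answer~\cite{Dean13}. The copies
shorten service times but occupy more servers, so choosing their number
requires an estimate of the response time tail.

Poloczek and Ciucu~\cite{PC16} gave such an estimate for $K$ servers,
split into $m=K/k$ batches of $k$ servers which receive jobs in turn.
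Let $\phi$ be the moment generating function, at $\theta$, of the service
time of the fastest replica. Let $\xi$ be the Laplace transform, at
$\theta$, of an interarrival time, or the corresponding spectral radius
if arrivals are Markovian. Their main result is that the steady-state
response time $r$ satisfies
\begin{equation}\label{eq:claim}
\Prob(r\ge\sigma)\le\phi\,e^{-\theta\sigma}
\end{equation}
for the largest $\theta$ with $\phi\,\xi^m\le1$. It appears as
Theorems~1 and~4 of~\cite{PC16} for renewal arrivals, and as Theorems~3
and~5 for a two-state Markovian source.

This paper gives one short proof for all four scenarios. The existing
argument has two layers: it first merges $m$ consecutive interarrival
times and computes the transform of the block, and then bounds the
maximum of a walk made of such blocks. We observe a batch at
\emph{every} arrival, including those sent elsewhere. Round-robin
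dispatching then enters only through a deterministic scalar, and the two
layers collapse into a single induction of the kind introduced by
Kingman~\cite{Kingman70}.

For renewal arrivals this proves~\eqref{eq:claim} at full strength. For
Markovian arrivals we do not prove~\eqref{eq:claim} as printed, because
it is false (Theorem~\ref{tm:false}). We prove it with an explicit factor
$C$ on the right, which is what the martingale argument of~\cite{PC16}
yields when its last step is carried out. For the source simulated
there, $C<1.011$. We also show that the factor can be dropped for
independent exponential replicas, and for correlated exponential replicas
if $k<K$ or the switching probability is at most $1/2$.

Section~\ref{sec:model} describes the model and earlier proofs, and
Section~\ref{sec:insight} explains the idea. Section~\ref{sec:theory}
contains the proof, its specializations, and the counterexample.
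Section~\ref{sec:app} turns to exponential replicas and fork-join
systems, and Section~\ref{sec:con} concludes.

\section{Replication Model and Related Work}\label{sec:model}

\subsection{Arrivals, Replicas, and Purging}
Jobs are numbered $n=0,1,\dots$, and $t_n\ge0$ is the time between the
arrivals of jobs $n$ and $n+1$. These times are driven by a stationary
finite Markov chain $Z(n)$ with transition matrix $T$ and marginal law
$\pi$. Given the chain, the $t_n$ are independent, and the law of $t_n$
depends only on the state $Z(n)$. A chain with one state gives renewal
arrivals.

The replicas of job $n$ have service times $x_{n,1},\dots,x_{n,k}\ge0$.
These vectors are i.i.d.\ in $n$ and independent of the arrivals. Within
a vector, any dependence is allowed. Service is FIFO, and all replicas
are purged when the first one finishes. A batch therefore acts as a
single server with service times $x_n:=\min_{j\le k}x_{n,j}$.

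Fix the batch that receives jobs $0,m,2m,\dots$, and put $s_n:=x_n$ if
$m\mid n$ and $s_n:=0$ otherwise. The work $w_n$ at this batch just
before arrival $n$ obeys
\begin{equation}\label{eq:lindley}
w_0=0~,\qquad w_{n+1}=\max\{0,\,w_n+s_n-t_n\}~.
\end{equation}
The response times at the batch are $r_i:=w_{im}+x_{im}$. By
stationarity they increase stochastically to a limit $r$, possibly
infinite, which is the steady-state response time~\cite{Loynes62}.

This is the variable studied in~\cite{PC16}. Indeed, stationary chains
with at most two states are reversible, so for them
unrolling~\eqref{eq:lindley} identifies the law of $r$ with that of the
maximum in \cite[Eq.~(3)]{PC16}.\footnote{That formula omits the term
consisting of one service time alone. The omission can only decrease
$r$. It does not affect Theorem~\ref{tm:false}, where that term equals
$1$.}

\subsection{Earlier Proofs}
Kingman proved the exponential bound for the GI/GI/1 queue first by a
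martingale~\cite{Kingman64} and later by induction~\cite{Kingman70}.
Ross~\cite{Ross74} improved its constant by accounting for the
overshoot. For Markov-modulated input, the martingale proof was extended
by Duffield~\cite{Duffield94}, and the inductive one by Liu, Nain, and
Towsley~\cite{LNT97}. The latter is the closest earlier work. It weights
the states by a Perron eigenvector and obtains a prefactor as a supremum
over thresholds. Recent work refines such bounds through overshoot
expansions~\cite{CMR24} or by iterating the queue
recursion~\cite{Fan26}.

The proof in~\cite{PC16} starts from the representation of $r$ as a
maximum. It computes the transform of $m$ interarrival times by an
induction on matrix powers, verifies a martingale property, and applies
optional stopping. Applying~\cite{LNT97} to the successive jobs of a
batch avoids the martingale, but still needs the block transform,
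followed by a second induction and an estimate of the supremum.

We take the induction from~\cite{Kingman70} and the eigenvector weights
from~\cite{LNT97}. Stating the hypothesis for negative thresholds too is
customary in proofs of Lundberg's inequality. Our simplification is the
hypothesis~\eqref{eq:hyp}, which makes the block computation
unnecessary. For renewal arrivals and $k=K$ there are no blocks, and our
proof reduces to Kingman's; we claim no gain in that special case.

\section{Elementary Insights}\label{sec:insight}
Suppose that $\Prob(w\ge\sigma)\le c\,e^{-\theta\sigma}$ for all real
$\sigma$. Adding an independent variable $U$ to $w$ preserves this form
and multiplies $c$ by $\E[e^{\theta U}]$. Taking the positive part of $w$
also preserves it, and replaces $c$ by $\max\{1,c\}$.

With renewal arrivals, the prefactor therefore follows a deterministic
copy of~\eqref{eq:lindley}. It is multiplied by $\phi$ when the batch
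receives a job, is multiplied by $\xi$ during each interarrival time, and
is never allowed below $1$. If $\phi\,\xi^m\le1$, it is back at $1$ by
the time the next job reaches the batch. On a logarithmic scale, this is
the fact that nobody waits in a D/D/1 queue that is not overloaded. For
Markovian arrivals the same accounting works with one fixed weight per
state.

\section{Theory}\label{sec:theory}
Fix $\theta\ge0$, and write
\begin{equation*}
\phi:=\E\left[e^{\theta x_0}\right]~,\qquad
L_z:=\E\left[e^{-\theta t_n}\;\middle|\;Z(n)=z\right]~.
\end{equation*}
We use a number $\xi\in(0,1]$ and weights $v_z$ such that, for all states
$z$ and $z'$,
\begin{equation}\label{eq:weights}
v_z\ge\pi_z~,\qquad \sum_z v_zL_zT_{zz'}=\xi\,v_{z'}~.
\end{equation}
Explicit choices for the arrival models of~\cite{PC16} are given after
the proof. We call $\theta$ \emph{admissible} if $\phi\,\xi^m\le1$.

\begin{theorem}\label{tm:main}
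Assume~\eqref{eq:weights}, let $\theta$ be admissible, and put
$C:=\sum_z v_z$. Then, for all real $\sigma$,
\begin{equation*}
\Prob(r\ge\sigma)\le C\,\phi\,e^{-\theta\sigma}~.
\end{equation*}
\end{theorem}

\begin{proof}
Let $\phi_n:=\E[e^{\theta s_n}]$ and $c_n:=\xi^{-j}\ge1$, where
$j\in\{0,\dots,m-1\}$ is such that $m\mid n+j$. Then
$c_n\phi_n\xi\le c_{n+1}$: this is an equality if $m\nmid n$, and is the
condition $\phi\,\xi^m\le1$ if $m\mid n$. We show by induction on $n$
that, for all states $z$ and all real $\sigma$,
\begin{equation}\label{eq:hyp}
\Prob\big(w_n\ge\sigma,\,Z(n)=z\big)\le c_n\,v_z\,e^{-\theta\sigma}~.
\end{equation}
For $\sigma\le0$ the right side is at least $\pi_z$, so let $\sigma>0$.
For $n=0$ the left side vanishes. Given $Z(n)$, the variables $w_n$,
$s_n$, $t_n$, and $Z(n+1)$ are independent. Applying~\eqref{eq:hyp} at
the threshold $\sigma-s_n+t_n$ thus gives
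\begin{equation}\label{eq:step}
\begin{aligned}
\Prob\big(w_{n+1}\ge\sigma,\,Z(n+1)=z'\big)
&=\sum_z\Prob\big(w_n\ge\sigma-s_n+t_n,\,Z(n)=z\big)\,T_{zz'}\\
&\le c_n\phi_n\,e^{-\theta\sigma}\sum_z v_zL_zT_{zz'}
\;\le\;c_{n+1}\,v_{z'}\,e^{-\theta\sigma}~,
\end{aligned}
\end{equation}
which completes the induction. Now take $n=im$, so that $c_n=1$.
Using~\eqref{eq:hyp} at the threshold $\sigma-x_n$ and summing over $z$
gives $\Prob(r_i\ge\sigma)\le C\phi\,e^{-\theta\sigma}$. The bound is
continuous in $\sigma$, so it passes to the limit $r$.
\end{proof}

Correlation among replicas needs no separate argument, since it affects
only $\phi$. The model of~\cite{PC16} is
\begin{equation}\label{eq:cor}
x_{n,j}=\delta y_n+(1-\delta)y_{n,j}~,\qquad 0\le\delta\le1~,
\end{equation}
with all the $y$'s i.i.d.; $\delta=0$ gives independent replicas. Here
$\phi=\E[e^{\theta\delta y_0}]\,\E[e^{\theta(1-\delta)\min_j y_{0,j}}]$,
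the product that appears in \cite[Theorems~4 and~5]{PC16}.

The theorems of~\cite{PC16} are stated at the supremum of the admissible
exponents, which is implicitly finite. That supremum is itself
admissible: $\phi$ is left-continuous in $\theta$ by monotone
convergence, and $\xi$ is positive and continuous in both cases below.

\subsection{Independent Arrivals, Independent or Correlated Replication}

\begin{corollary}\label{co:renewal}
For i.i.d.\ interarrival times and $\xi=\E[e^{-\theta t_0}]$, the
bound~\eqref{eq:claim} holds for every admissible $\theta$.
\end{corollary}

\begin{proof}
There is one state, and $v=1$ satisfies~\eqref{eq:weights}.
\end{proof}

This contains Theorems~1 and~4 of~\cite{PC16} as stated.

\subsection{Markovian Arrivals, Independent or Correlated Replication}
The source in~\cite{PC16} has an active and an inactive state, with
exponential interarrival times of rates $\lambda_\act>\lambda_\iact$. It
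leaves the active state with probability $p>0$ and the inactive state
with probability $1$. Hence $\pi_\act=1/(1+p)$ and $\pi_\iact=p/(1+p)$.
Put
\begin{equation*}
a:=L_\act=\frac{\lambda_\act}{\lambda_\act+\theta}~,\qquad
b:=L_\iact=\frac{\lambda_\iact}{\lambda_\iact+\theta}\le a~,
\end{equation*}
and let $\xi$ be the positive root of
\begin{equation}\label{eq:xi}
\xi^2=(1-p)\,a\,\xi+p\,ab~.
\end{equation}
This is the characteristic equation of the matrix in
\cite[Definition~2]{PC16}, and $\xi$ is its spectral radius. That
definition assumes $\theta<\lambda_\iact$, a restriction we do not need.

\begin{corollary}\label{co:markov}
For the stationary two-state source and every admissible $\theta$,
\begin{equation*}
\Prob(r\ge\sigma)\le C\,\phi\,e^{-\theta\sigma}~,\qquad\text{where}\quad
C=\frac{1+pu}{1+p}~,\quad u:=\frac{a}{\xi}~.
\end{equation*}
If $p<1$, then $C\le1/(1-p^2)$.
\end{corollary}

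\begin{proof}
From~\eqref{eq:xi} and $b\le a$ we get $(1-p)a\le\xi\le a$, so $u\ge1$
and $(1-p)u\le1$. Take $v_\act=\pi_\act$ and $v_\iact=u\,\pi_\iact$. The
two equations in~\eqref{eq:weights} read $pa=\xi pu$ and
$(1-p)a+pub=\xi$. They hold by the definition of $u$ and
by~\eqref{eq:xi}.
\end{proof}

This is Theorems~3 and~5 of~\cite{PC16} with the extra factor $C$. The
factor is lost in the last step of the proof there. That martingale
carries a right eigenvector $h$, with $h_\iact=u\,h_\act$, so optional
stopping leaves the ratio $\sum_z\pi_zh_z/\min_z h_z$. This ratio equals
$C$, not $1$.

\subsection{Markovian Arrivals: The Factor Cannot Be Dropped}
The following example satisfies all the assumptions of~\cite{PC16},
including stability and $\theta<\lambda_\iact$. Its service times
fit~\eqref{eq:cor} for every $\delta$, so it contradicts both Theorem~3
and Theorem~5 there.

\begin{theorem}\label{tm:false}
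Let $k=K$, $x_{n,j}\equiv1$, $p=1/2$, $\lambda_\act=1000$, and
$\lambda_\iact=1/4$. The largest admissible exponent $\theta$ lies in
$[1/8,1/5]$, and at $\sigma=1.99$,
\begin{equation*}
\Prob(r\ge\sigma)>0.89~,\qquad\text{whereas}\qquad
\phi\,e^{-\theta\sigma}<0.884~.
\end{equation*}
\end{theorem}

\begin{proof}
Here $m=1$ and $\phi=e^\theta$. By~\eqref{eq:xi}, $\theta$ is admissible
if and only if $g(\theta):=ae^{\theta}+abe^{2\theta}\le2$. The function
$g$ is convex, being a sum of two moment generating functions, and
$g(0)=2$. Moreover,
\begin{equation*}
g(1/8)<1.134+\tfrac23\cdot1.285<2~,\qquad
g(1/5)>0.999\left(1.221+\tfrac59\cdot1.491\right)>2~.
\end{equation*}
This locates $\theta$, and gives
$\phi\,e^{-\theta\sigma}\le e^{-0.99/8}<0.884$.

For the lower bound, note that $r_n=w_n+1$ and $\E[t_n]=1.334$. The idle
time $I_n:=\max\{0,t_n-r_n\}$ satisfies $w_{n+1}=w_n+1-t_n+I_n$, so
\begin{equation*}
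\E[I_n]=0.334+\E[w_{n+1}]-\E[w_n]~.
\end{equation*}
By~\eqref{eq:hyp} the means $\E[w_n]$ are bounded, and therefore
$\liminf_n\E[I_n]\le0.334$. Let $q_n:=\E[e^{-r_n/4};\,Z(n)=\iact]$. In the
inactive state, $t_n$ is exponential with mean $4$ and independent of
$r_n$. Hence $\E[I_n]\ge4q_n$, and $\liminf_n q_n\le0.0835$.

Finally, $r_{n+1}<1.99$ requires $t_n>r_n-0.99$, and $r_n-0.99\ge0.01$.
Splitting according to $Z(n)$,
\begin{equation*}
\Prob(r<1.99)\le\Prob(r_{n+1}<1.99)\le e^{-10}+e^{0.99/4}q_n~.
\end{equation*}
The lower limit of the right side is at most
$e^{-10}+1.285\cdot0.0835<0.11$.
\end{proof}

If all admissible exponents are allowed, including
$\theta\ge\lambda_\iact$, then $1/(1-p^2)$ is the best factor that depends
only on $p<1$ and $m$. To see this, take $x_{n,j}\equiv1$, fix
$1<\sigma<2$, and fix $\theta>0$ with $e^\theta(1-p)^m<1$. Let
$\lambda_\act\to\infty$ and $\lambda_\iact\to0$. Then $\xi\to1-p$, so
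$\theta$ is eventually admissible. Also
$\Prob(r\ge\sigma)\ge\Prob(t_0+\dots+t_{m-1}\le2-\sigma)$, and the latter
tends to $(1-p)^{m-1}/(1+p)$, the probability of $m$ active states in a
row. The ratio of this limit to
$\phi\,e^{-\theta\sigma}=e^{-\theta(\sigma-1)}$ approaches $1/(1-p^2)$ as
$\sigma\uparrow2$ and $e^{-\theta}\downarrow(1-p)^m$.

We do not decide whether~\eqref{eq:claim} holds for every service law
when both $k<K$ and $\theta<\lambda_\iact$.

\section{Applications}\label{sec:app}

\subsection{Exponential Replicas}
The Markovian experiments in~\cite{PC16} use exponential variables
in~\eqref{eq:cor} and $p=0.1$. The bounds plotted for them are valid,
because the overshoot compensates for the factor $C$. We show this by
inserting the idea of Ross~\cite{Ross74} into the same induction.

\begin{theorem}\label{tm:exp}
Consider the stationary two-state source, and let the $y$'s
in~\eqref{eq:cor} be exponential. If $\delta\in\{0,1\}$, or $k<K$, or
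$p\le1/2$, then~\eqref{eq:claim} holds for every admissible $\theta$.
\end{theorem}

\begin{proof}
First let $\theta$ be the largest admissible exponent. Since $\phi$ tends
continuously to infinity at a finite exponent, $\phi\,\xi^m=1$. Thus
$C\le u\le1/\xi=\phi^{1/m}$.

The service time $x_0$ is a sum of two independent exponential
variables, one of which vanishes if $\delta\in\{0,1\}$. Let $x'$ be one
with the larger mean, and put $\gamma:=\E[e^{\theta x'}]\ge\sqrt\phi$. We
claim that $C\le\gamma$. If $\delta\in\{0,1\}$, then $\gamma=\phi$, and if
$m\ge2$, then $\phi^{1/m}\le\sqrt\phi$. If $p\le1/2$, then $u\le2$, so
\begin{equation*}
(1+p)(\sqrt u-C)=(\sqrt u-1)(1-p\sqrt u)\ge0
\end{equation*}
and $C\le\sqrt u\le\sqrt\phi$. The claim follows in all three cases.

Conditioning on the other summand and using the memorylessness of $x'$
gives $\E[e^{\theta(s_n-\tau)};\,s_n\ge\tau]\ge\gamma\,\Prob(s_n\ge\tau)$
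for $\tau>0$. (Both sides vanish if $m\nmid n$.) We now
prove~\eqref{eq:hyp} with its right side divided by $\gamma$, for
$\sigma>0$ only. The case $n=0$ is trivial. If it holds for $n$, then for
$\tau>0$,
\begin{equation*}
\Prob\big(w_n+s_n\ge\tau,\,Z(n)=z\big)
\le\pi_z\Prob(s_n\ge\tau)
+\frac{c_nv_z}{\gamma}\,\E\big[e^{\theta(s_n-\tau)};\,s_n<\tau\big]
\le\frac{c_nv_z}{\gamma}\,\phi_n\,e^{-\theta\tau}~.
\end{equation*}
Taking $\tau=\sigma+t_n$ in~\eqref{eq:step} completes the step.

Consequently $\Prob(w_{im}\ge\sigma)\le e^{-\theta\sigma}$ for
$\sigma>0$, and trivially for $\sigma\le0$. This inequality remains true
for every smaller nonnegative exponent. Adding $x_{im}$ and letting
$i\to\infty$ gives~\eqref{eq:claim}.
\end{proof}

\subsection{Fork-Join with Replication}
The remaining theorem of~\cite{PC16} concerns a blocking fork-join
system, in which a job consists of $K$ tasks started together on $K$
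servers. Whenever a server becomes free, it starts a replica of an
unfinished task of that job. When one copy of a task finishes, its other
copies are purged. For completeness we prove this theorem by the usual
memorylessness argument, for which we claim no novelty.

\begin{theorem}\label{tm:fjr}
If all copies have independent exponential service times with rate
$\mu$, and replicas are chosen without knowledge of residual service
times, then the service time of a job is
$\text{Erlang}(K,K\mu)$.
\end{theorem}

\begin{proof}
Until the job ends, all $K$ servers are busy, and each completes its
current copy at rate $\mu$ whatever the history. Completions therefore
form a Poisson process of rate $K\mu$. Each one finishes exactly one
task, so the job ends at the $K$th point of this process.
\end{proof}

The mean service time is $1/\mu$, so the stability condition for arrival
rate $\lambda$ is $\lambda<\mu$. Corollaries~\ref{co:renewal}
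and~\ref{co:markov} apply with $m=1$ and
$\phi=\big(K\mu/(K\mu-\theta)\big)^K$ for $\theta<K\mu$.

\section{Conclusions}\label{sec:con}
Observing a batch at every arrival reduces the four replication scenarios
of~\cite{PC16} to the single step~\eqref{eq:step}. Dispatching enters
through the scalar $c_n$, arrival correlation through the weights $v_z$,
and replica correlation through $\phi$. The renewal bounds follow as
stated. The Markovian bounds need an extra factor in general, which the
induction supplies explicitly, and they hold without it for the
exponential models of Theorem~\ref{tm:exp}.

\begin{thebibliography}{10}

\bibitem{CMR24}
F.~Ciucu, S.~Mehri, and A.~Rizk.
On ultra-sharp queueing bounds.
In \emph{IEEE INFOCOM}, 2024.

\bibitem{Dean13}
J.~Dean and L.~A. Barroso.
The tail at scale.
\emph{Communications of the ACM}, 56(2):74--80, 2013.

\bibitem{Duffield94}
N.~G. Duffield.
Exponential bounds for queues with Markovian arrivals.
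\emph{Queueing Systems}, 17:413--430, 1994.

\bibitem{Fan26}
W.~Fan, J.~Li, Y.~Wu, et~al.
Monotone refinement of stochastic packet-delay tail bounds via exact
queue dynamics.
arXiv:2611.40841, 2026.

\bibitem{Kingman64}
J.~F.~C. Kingman.
A martingale inequality in the theory of queues.
\emph{Proc. Cambridge Philos. Soc.}, 60:359--361, 1964.

\bibitem{Kingman70}
J.~F.~C. Kingman.
Inequalities in the theory of queues.
\emph{J. Roy. Statist. Soc. Ser. B}, 32:102--110, 1970.

\bibitem{LNT97}
Z.~Liu, P.~Nain, and D.~Towsley.
Exponential bounds with applications to call admission.
\emph{Journal of the ACM}, 44(3):366--394, 1997.

\bibitem{Loynes62}
R.~M. Loynes.
The stability of a queue with non-independent inter-arrival and service
times.
\emph{Proc. Cambridge Philos. Soc.}, 58:497--520, 1962.

\bibitem{PC16}
F.~Poloczek and F.~Ciucu.
Contrasting effects of replication in parallel systems: From overload to
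underload and back.
arXiv:1602.07978, 2016.

\bibitem{Ross74}
S.~M. Ross.
Bounds on the delay distribution in GI/G/1 queues.
\emph{J. Appl. Probab.}, 11:417--421, 1974.

\end{thebibliography}

\end{document}
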